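# A Sharp Power Threshold for the Sieve Quasi-Likelihood Ratio Test for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are now used for hypothesis testing as well as for prediction. Shen, Jiang, Sakhanenko and Lu proposed testing the significance of inputs by a sieve quasi-likelihood ratio (SQLR) over sigmoid networks with $\ell_1$-bounded output weights. We determine how much power this statistic can deliver when its critical value may be chosen freely. Our alternative is a single neuron that shifts the responses of about $m$ of the $n$ subjects by a fixed amount $a$. For $d$ uniform inputs, Gaussian errors and a sufficiently rich sieve, there is a sharp threshold $\lambda_n\asymp n^{d/(2d+1)}$. If $\limsup am/\lambda_n<1$, the statistic has asymptotically the same distribution as under the null, so every calibration has trivial power. If $\liminf am/\lambda_n>1$, a suitable calibration is consistent. A simple scan distinguishes the same neuron from zero once $m\gg\log n$. It follows that the separation rate of the SQLR test is exactly the estimation rate $n^{-(d+1)/(4d+2)}$.

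## 1 Introduction

Neural networks can represent nonlinear effects and interactions that a linear model misses, which makes them attractive for association studies. Inference with them is difficult because their parameters are not identifiable. Even at a fixed width, the likelihood ratio can diverge under the null hypothesis (Fukumizu, 2003).

Much of the theory therefore treats a network as a sieve in nonparametric regression. For one hidden layer, $d$ inputs and $\ell_1$-bounded output weights, the estimation error is of order $n^{-(d+1)/(4d+2)}$ up to logarithms (Makovoz, 1996; Chen and White, 1999). Siegel and Xu (2024) showed that the corresponding entropy exponent is sharp.

Several tests have been built on such estimators. Horel and Giesecke (2020) use fitted gradients, and Ballarin et al. (2026) study sieves with random hidden weights. Shen et al. (2021) compare losses on separate subsamples, an approach that can cost considerable power (Lundborg et al., 2024). To avoid splitting, Shen et al. (2022) proposed the SQLR test, which compares the best null and unrestricted networks on the full sample. They refer the statistic to a $\chi_1^2$ law. Their argument divides by the norm of a Riesz representer that vanishes under this null hypothesis, and for the sieves considered below the statistic diverges. We therefore allow any critical value and ask how far the test can be improved by recalibration.

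We answer this with the one-neuron alternative
$$f_n(\mathbf x)=a\,\sigma\!\left(m_n-\tfrac n2\big(1-x^{(1)}\big)\right),\qquad \sigma(t)=(1+e^{-t})^{-1}.\tag{1}$$
It adds about $a$ to the responses of the roughly $m_n$ subjects with the largest first covariate. It belongs to the sieve, so there is no approximation error. Nevertheless, the test has trivial power until $am_n$ reaches a threshold $\lambda_n\asymp n^{d/(2d+1)}$, where the limiting power jumps to one (Theorem 8). Just below the threshold, the $z$-statistic of the affected subjects is of order $n^{d/(4d+2)}$. The example also determines the worst-case separation rate of the test, with no logarithmic gap (Theorem 9).

The closest earlier results concern Gaussian sequence models. Fan et al. (2001) showed that the exact likelihood ratio test over a Sobolev ellipsoid can be suboptimal. Wei et al. (2019) found its separation rate for convex cones, up to constants. Han et al. (2022) expressed its power over a convex set through the shift in the mean of the statistic, which must then be evaluated for each set. These results do not locate a threshold for networks, and we know of no earlier power bound for the SQLR test of inputs. Our main step is a construction that smears the neuron into a signal of negligible energy, while almost preserving its correlation with every hidden unit that the fit to pure noise uses.

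Section 2 gives general conditions under which a signal does not affect a likelihood ratio. Section 3 verifies them for networks and proves the threshold. Section 4 derives the separation rate, and Section 5 discusses the scope of the results. The remaining proofs are in the supplementary materials.

## 2 Power of a Sieve Quasi-Likelihood Ratio Test

Let
$$Y_i=f_0(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $\epsilon\sim\mathcal N(0,I_n)$ is independent of the design $(\mathbf X_i)$. We identify a function with its vector of values at the design points. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the unnormalized Euclidean inner product and norm, and $\Pi_U$ is the orthogonal projection onto $U$. We write $\mathbb E_X$ and $\operatorname{Var}_X$ for moments given the design, and "w.h.p." for "with probability tending to one".

For a class $\mathcal G$, put
$$T_{\mathcal G}(y)=\sup_{u\in\mathcal G}\{2\langle y,u\rangle-|u|^2\}.$$
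The SQLR statistic for sieves $\mathcal F_n^0\subset\mathcal F_n$, and its studentized version, are
$$LR_n=T_{\mathcal F_n}(Y)-T_{\mathcal F_n^0}(Y),\qquad S_n=\frac{LR_n}{\hat\sigma_n^2},\qquad \hat\sigma_n^2=\frac1n\inf_{u\in\mathcal F_n^0}|Y-u|^2 .$$

We first study convex sieves. Let $\mathcal D=-\mathcal D\subset\mathbb R^n$ be a finite set determined by the design. Let $\mathcal K$ be its convex hull, fix a budget $V>0$, and write
$$T=T_{V\mathcal K},\qquad \|y\|_*=\max_{h\in\mathcal D}\langle y,h\rangle .$$
Let $\hat u$ be the projection of the pure noise $\epsilon$ onto $V\mathcal K$. Put $\hat\epsilon=\epsilon-\hat u$ and $\Lambda=\|\hat\epsilon\|_*$. Since $\hat u$ maximizes $\langle\hat\epsilon,\cdot\rangle$ on $V\mathcal K$,
$$\langle\hat\epsilon,\hat u\rangle=V\Lambda,\qquad T(\epsilon)=|\hat u|^2+2V\Lambda .\tag{2}$$
Thus $\Lambda$ is the Lagrange multiplier of the budget. Expanding squares gives, for all $u,y,z\in\mathbb R^n$,
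$$2\langle\epsilon,u\rangle-|u|^2=T(\epsilon)+2\langle\hat\epsilon,u-\hat u\rangle-|u-\hat u|^2,\tag{3}$$
$$T(y)\le|y-z|^2+2V\|z\|_* .\tag{4}$$

**Lemma 1.** *The following hold given the design.*

*(i) For fixed $y$, each of $|\langle\hat u,y\rangle|$ and $|\langle\hat\epsilon,y\rangle|$ exceeds $t|y|$ with probability at most $2e^{-t^2/2}$.*

*(ii) For $f\in V\mathcal K$, the nonnegative variable $T_{V\mathcal K-f}(\epsilon)$ has mean at most $\mathbb E_XT(\epsilon)$ and variance at most $4\mathbb E_XT(\epsilon)$.*

*(iii) The fit $\hat u$ is a convex combination of $\kappa$ points of $V\mathcal D$, where $\mathbb E_X\kappa\le1+\mathbb E_XT(\epsilon)$.*

Let $f$ be a signal and let $J_n\to\infty$ be deterministic. We use three conditions.

- **(C1) (Degrees of Freedom)** There is a subspace $U$, determined by the design, such that $\dim U\le J_n$ and $\langle\hat u,\Pi_U\epsilon\rangle\ge J_n/2$ w.h.p.
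- **(C2) (Decomposition)** $f=g+q$, where $g$ is determined by the design and $|g|^2=o_p(\sqrt{J_n})$.
- **(C3) (Slack)** $\max_{h\in\mathcal D}\{|\langle\hat\epsilon,h\rangle|+|\langle q,h\rangle|\}\le\Lambda+o_p(\sqrt{J_n})$.

*Remark 1.* Condition (C1) forces the null statistic to fluctuate on a scale of at least $\sqrt{J_n}$. Condition (C3) puts no bound on the energy of $q$. It even allows $q$ to be strongly correlated with some elements of $\mathcal D$, provided that the residual is weakly correlated with those elements.

**Theorem 2.** *Under (C2) and (C3), $T(\epsilon+f)=T(\epsilon)+o_p(\sqrt{J_n})$ and $\langle f,\hat u\rangle=o_p(\sqrt{J_n})$.*

**Theorem 3.** *Assume (C1), and let $W_n=T(\epsilon)+b_n+o_p(\sqrt{J_n})$, where $b_n$ is a function of the design. Then*
$$\sup_c\big|\mathbb P(W_n>c)-\mathbb P(T(\epsilon)+b_n>c)\big|\to0,$$
*where $c$ ranges over all functions of the design.*

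## 3 An Application to Sigmoid Networks

Throughout,
$$N=n^{d/(2d+1)},$$
so that $n^{1/3}\le N=o(\sqrt n)$. Constants $c,C>0$ do not depend on $n$. The sieve of Shen et al. (2022) is
$$\mathcal F_n=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\boldsymbol\gamma_j^T\mathbf x+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\le V,\ \max_j\sum_{i=0}^d|\gamma_{i,j}|\le M_n\Big\}.$$
The null hypothesis says that $f_0$ does not depend on $x^{(1)},\dots,x^{(k)}$, and $\mathcal F_n^0$ consists of the networks with this property. We assume (C4) from now on, and (C5) where stated.

- **(C4) (Design and Weights)** The $\mathbf X_i$ are i.i.d. from the uniform law $P$ on $[-1,1]^d$. The numbers $1\le k\le d$ and $V$ are fixed, and $n\le M_n\le\infty$.
- **(C5) (Width)** $r_n/N\to\infty$.

The simulation in Shen et al. (2022) has a uniform design, Gaussian errors, fixed $V$, width $r_n=\lfloor\sqrt n\rfloor$ and no stated bound on the hidden weights. That setting satisfies both conditions.

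Let $\mathcal H$ be the class of indicators of halfspaces, including $0$ and $1$, and take $\mathcal D=\mathcal H\cup(-\mathcal H)$. On the sample, $\mathcal D$ has at most $Cn^d$ elements. A superscript $0$, as in $\mathcal H^0,\mathcal K^0,T^0,\hat u^0$, refers to halfspaces that do not involve the tested inputs. Since $\sigma(t)=\int1\{t>t'\}\sigma'(t')\,dt'$, we have $\mathcal F_n\subset V\mathcal K$. Setting the tested inputs to zero shows that $\mathcal F_n^0\subset V\mathcal K^0$.

Write $\nu(\varphi)=\sum_i\varphi(\mathbf X_i)-nP\varphi$. We use the following case of Corollary 5.1 of Chernozhukov et al. (2014). If a class of sets $\mathcal A$ has bounded VC dimension, $\sup|\varphi|\le B$, and $nP(\varphi^21_A)\le w$ for all $A\in\mathcal A$, then
$$\mathbb E\sup_{A\in\mathcal A}|\nu(\varphi1_A)|\le C\big(\sqrt{w\log n}+B\log n\big).\tag{5}$$

The next two propositions describe the fit to pure noise. They are proved in the supplementary materials.

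**Proposition 4.** *Replace $V$ by a bounded sequence $v$ such that $N_v:=(nv^2)^{d/(2d+1)}\ge N/\log^2n$. Then:*

*(i) $\mathbb E_XT(\epsilon)\le CN_v$ and $\mathbb E_XT^0(\epsilon)\le Cn^{(d-1)/(2d-1)}$ for every design;*

*(ii) w.h.p., $v\Lambda\ge cN_v$ and $\langle\hat\epsilon,1\rangle=0$;*

*(iii) condition (C1) holds with $J_n\asymp N_v$.*

**Proposition 5.** *For the fixed budget $V$, let $\lambda_n$ be a median of $\Lambda$. Then $\lambda_n\asymp N$, $\Lambda=\lambda_n+o_p(N)$, and $\operatorname{Var}T(\epsilon)=O(N^{8/5})$.*

The deterministic sequence $\lambda_n$ depends only on $d$ and $V$. It will be the threshold. We next connect the convex hull with the actual sieve.

**Lemma 6.** *(i) There are variables $\zeta_n=O_p(\log^2n)$ such that*
$$T_{\mathcal F_n}(\epsilon+f)\ge2\langle\epsilon+f,u\rangle-|u|^2-\zeta_n$$
*whenever $\sup|f|\le V$ and $u=\sum_{j\le r_n}\alpha_jh_j$ with $h_j\in\mathcal H$ and $\sum|\alpha_j|\le V$. The same holds for $\mathcal F_n^0$ and $\mathcal H^0$.*

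*(ii) For every fixed $A$, $\min(S_n,AN)=\min(LR_n,AN)+o_p(1)$, uniformly in $f_0\in\mathcal F_n$.*

*Proof.* (i) Represent $h\in\mathcal H$ by an affine function $\boldsymbol\gamma^T\mathbf x+\gamma_0$ whose coefficients have $\ell_1$ norm one. If $h$ is constant on the cube, take $\boldsymbol\gamma=0$. Otherwise $\|\boldsymbol\gamma\|_1\ge1/2$.

The admissible unit $\sigma(n(\boldsymbol\gamma^T\mathbf x+\gamma_0))$ is within $1/n$ of $h$ outside the slab $|\boldsymbol\gamma^T\mathbf x+\gamma_0|\le n^{-1}\log n$. By (5), these slabs contain $O_p(\log n)$ design points, uniformly. Replacing every $h_j$ by its sigmoid unit therefore changes $u$ by $O_p(\log n)$ in $\ell_1$ norm. The claim follows because $\max_i|\epsilon_i|=O_p(\sqrt{\log n})$.

(ii) We have $n\hat\sigma_n^2=R+LR_n$, where $R=\inf_{u\in\mathcal F_n}|Y-u|^2$. This infimum lies between $|\epsilon|^2-T_{V\mathcal K-f_0}(\epsilon)$ and $|\epsilon|^2$. Lemma 1(ii) and Proposition 4(i) give $R=n+O_p(\sqrt n)$. The map $t\mapsto nt/(R+t)$ is increasing, and on $[0,2AN]$ it is uniformly within $O_p(N/\sqrt n)=o_p(1)$ of the identity. ∎

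We now construct the decomposition required by (C2). Use the affine coordinates
$$s=\tfrac n2(1-x^{(1)})\in[0,n],\qquad z=\tfrac12\big(1+x^{(2)},\dots,1+x^{(d)}\big)\in[0,1]^{d-1}.$$
Halfspaces remain halfspaces, and $nP\varphi=\iint\varphi\,ds\,dz$, which we abbreviate to $\int\varphi$. Set
$$\ell=N^{-1/16},\qquad\tau_1=\ell^2N^{3/2},\qquad\tau_2=\ell^{-1}N^{3/2},\qquad\theta=\ell N^2,$$
so that $N\ll\tau_1\ll\tau_2\ll\theta\ll n$. Call $h\in\mathcal H$ an *edge unit* if it is constant on $\{s>d\theta\}$ but not on the whole cube. No element of $\mathcal H^0$ is an edge unit.

**Proposition 7 (Smearing a Neuron).** *Let $f=a1\{s<m\}$, with $a>0$ fixed and $m=O(N)$. There is a vector $g$, determined by the design, such that $|g|^2=o_p(\sqrt N)$ and $q=f-g$ satisfies*
$$\sup_{h\in\mathcal H\text{ not an edge unit}}|\langle q,h\rangle|=o_p(\sqrt N),\qquad\sup_{h\in\mathcal H}|\langle q,h\rangle|\le am+o_p(N).$$

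*Proof.* Suppose that $h$ is not an edge unit and is not constant on the strip $\{s\le2\tau_2\}$. Its hyperplane then meets both the strip and $\{s\ge d\theta\}$ inside the cube. This is impossible if $d=1$. If $d\ge2$, some coefficient of $z$ is nonzero and at least $\theta$ times the coefficient of $s$ in absolute value. Hence
$$h(s,z)=h(0,z+s\mathbf e)\tag{6}$$
for a vector $\mathbf e$ along a coordinate axis with $|\mathbf e|\le1/\theta$. Call such an $h$ *transversal*.

*Step 1: smearing in the population.* Define
$$g_1(s)=\frac{am}{\tau_1}1_{[0,\tau_1]}(s),\qquad g_2(s)=\frac{am}{2\tau_2}\big(3\cdot1_{[0,\tau_2]}(s)-1_{(\tau_2,2\tau_2]}(s)\big).$$
Both have integral $am$, as $f$ does, and $\int s\,g_2(s)\,ds=0$.

Choose a smooth cutoff $0\le\chi\le1$, supported in $[0,1]^{d-1}$ and equal to one on $[\ell^3,1-\ell^3]^{d-1}$, with $\|\partial_j^2\chi\|_{L_1}\le C\ell^{-3}$. If $d=1$, take $\chi=1$. Put $\bar g=(1-\chi)g_1+\chi g_2$. Then $\bar g$ is uniformly bounded, and
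$$\mathbb E|\bar g|^2=\int\bar g^2\le CN^2\Big(\frac{\ell^3}{\tau_1}+\frac1{\tau_2}\Big)\le C\ell\sqrt N.\tag{7}$$

For each $z$, the function $f-\bar g$ has integral zero in $s$, and its integral over any $[0,s]$ lies in $[-am,am]$. Since $h(\cdot,z)$ is constant or the indicator of a half-line,
$$\Big|\int(f-\bar g)h\Big|\le am\qquad\text{for all }h\in\mathcal H.\tag{8}$$
The integral vanishes if $h$ is constant on the strip.

For transversal $h$, define
$$G_1(s)=\int_{[0,1]^{d-1}}(1-\chi(z))h(s,z)\,dz,\qquad G_2(s)=\int\chi(z)h(s,z)\,dz .$$
By (6), both functions are $\theta^{-1}$-Lipschitz. Also $G_2(s)=\int\chi(z-s\mathbf e)h(0,z)\,dz$, so $|G_2''|\le C\ell^{-3}\theta^{-2}$. For $j=1,2$, compare both $\int fG_j\,ds$ and $\int g_jG_j\,ds$ with $amG_j(0)$. Using the vanishing first moment of $g_2$, we obtain
$$\Big|\int(f-\bar g)h\Big|\le CN\Big(\frac{\tau_1}{\theta}+\frac{\tau_2^2}{\ell^3\theta^2}\Big)=C\big(\ell\sqrt N+\ell^{-7}\big)=o(\sqrt N).\tag{9}$$

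*Step 2: correcting the sampling error.* The fluctuation $\nu(fh)$ can be of order $\sqrt N$, so it must also be cancelled. Let $b=\lceil\log^2n\rceil$, and divide $[0,1]^{d-1}$ into $b^{d-1}$ congruent cubes $Q$. There is a single cell if $d=1$. The boxes $A_Q=[0,\tau_2]\times Q$ have volume $\omega=\tau_2b^{1-d}$, which exceeds $N^{3/2}$ for large $n$. Define
$$\xi_Q=\nu(f1\{z\in Q\}),\qquad g_3=\omega^{-1}\sum_Q\xi_Q1_{A_Q},\qquad g=\bar g+g_3 .$$

Since $\mathbb E\sum_Q\xi_Q^2\le a^2m$, we have $\sum_Q|\xi_Q|=O_p(\sqrt{Nb^{d-1}})$. By (5),
$$\sup_{Q,h}|\nu(1_{A_Q}h)|=O_p(\sqrt{\omega\log n}).$$
These bounds give $|g_3|^2=O_p(N/\omega)=o_p(1)$ and $\sup_h|\nu(g_3h)|=o_p(1)$. With (7), this proves $|g|^2=o_p(\sqrt N)$. By (5) and (7), we also have $\sup_h|\nu(\bar gh)|=o_p(\sqrt N)$. Thus, uniformly in $h\in\mathcal H$,
$$\langle q,h\rangle=\int(f-\bar g)h+\Big[\nu(fh)-\int g_3h\Big]+o_p(\sqrt N).\tag{10}$$
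The bracket is bounded in absolute value by $\sup_h|\nu(fh)|+\sum_Q|\xi_Q|=o_p(N)$. Together with (8), this proves the second assertion.

It remains to bound the bracket when $h$ is not an edge unit. For $t\in[0,1]^d$, let $\pi_t$ send each $(s,z)$ with $z\in Q$ to the point of $A_Q$ with relative coordinates $t$. The bracket equals
$$\int_{[0,1]^d}\nu\big(f\cdot(h-h\circ\pi_t)\big)\,dt .$$
The integrand vanishes if $h$ is constant on the strip.

Let $h$ be transversal. Since $\tau_2/\theta\le1/b$ for large $n$, (6) shows that $h$ and $h\circ\pi_t$ can differ on the support of $f$ only when $z$ is within $C/b$ of a hyperplane. Hence $\int f^2(h-h\circ\pi_t)^2\le CN/b$. For each $t$, the sets $\{h>h\circ\pi_t\}$ and $\{h<h\circ\pi_t\}$ form classes whose VC dimension is bounded in terms of $d$. By (5) and Fubini's theorem, the expected supremum of the absolute value of the bracket over transversal $h$ is at most
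$$C\big(\sqrt{N\log n/b}+\log n\big)=o(\sqrt N).$$
Now (9) and (10) give the first assertion. ∎

We can now prove the main result.

**Theorem 8.** *Assume (C4) and (C5). Fix $0<a\le V$, and let $f_n$ be the neuron (1) with $0\le m_n=o(n)$. Then $f_n\in\mathcal F_n$ for large $n$, and the following hold.*

*(i) If $\limsup am_n/\lambda_n<1$, then*
$$\sup_c\big|\mathbb P_{f_n}(S_n>c)-\mathbb P_0(S_n>c)\big|\to0,$$
*where $\mathbb P_0$ refers to $f_0=0$ and $c$ ranges over all functions of the design.*

*(ii) Let $c_n=\mathbb ET(\epsilon)+N^{9/10}$. Then $\sup_{f_0\in\mathcal F_n^0}\mathbb P_{f_0}(S_n>c_n)\to0$. If $\liminf am_n/\lambda_n>1$, then $\mathbb P_{f_n}(S_n>c_n)\to1$.*

*Both statements also hold with $LR_n$ in place of $S_n$.*

*Proof.* Write $m=m_n$. The hidden weights in (1) have $\ell_1$ norm $n-m$ when $m\le n/2$, so $f_n\in\mathcal F_n$. Let $h_0=1\{s<m\}$ and $f=ah_0$. Since $f_n=a\sigma(m-s)$,
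$$\mathbb E\sum_i|f_n-f|(\mathbf X_i)\le2a\log2 .$$
All networks in the sieve are bounded by $V$, so replacing $f_n$ by $f$ changes $LR_n$ by $O_p(1)$. By Lemma 1(iii) and Proposition 4(i), the fits $\hat u$ and $\hat u^0$ use $O_p(N)=o_p(r_n)$ halfspaces. Thus Lemma 6(i) applies to them w.h.p.

(i) Here $m=O(N)$, and we take $g,q$ from Proposition 7. If $h$ is an edge unit, then $h$ or $1-h$ is supported on the $O_p(\theta)$ design points with $s\le d\theta$. W.h.p. $\langle\hat\epsilon,1\rangle=0$, in which case $|\langle\hat\epsilon,h\rangle|=|\langle\hat\epsilon,1-h\rangle|$. Lemma 1(i) and a union bound over at most $Cn^d$ vectors give
$$\sup_{h\text{ an edge unit}}|\langle\hat\epsilon,h\rangle|=O_p(\sqrt{\theta\log n})=o_p(N).$$
By Propositions 5 and 7, w.h.p. every edge unit therefore satisfies
$$|\langle\hat\epsilon,h\rangle|+|\langle q,h\rangle|\le am+o_p(N)\le\Lambda .$$
For all other $h$, the left side is at most $\Lambda+o_p(\sqrt N)$. So (C2) and (C3) hold with $J_n\asymp N$. They also hold for $\mathcal H^0$, which contains no edge unit.

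Lemma 6(i) with $u=\hat u$ gives, w.h.p.,
$$T(\epsilon)+2\langle f,\hat u\rangle-\zeta_n\le T_{\mathcal F_n}(\epsilon+f)\le T(\epsilon+f).$$
By Theorem 2, both bounds equal $T(\epsilon)+o_p(\sqrt N)$. The same argument applies to the null sieve, and to $f=0$. Also $\operatorname{Var}_XT^0(\epsilon)=o(N)$, by Lemma 1(ii) and Proposition 4(i). Hence, under both $f_n$ and $0$,
$$LR_n=T(\epsilon)-\mathbb E_XT^0(\epsilon)+o_p(\sqrt N).$$
By Lemma 6(ii), $S_n$ has the same expansion. Proposition 4(iii) and Theorem 3 finish the proof of (i).

(ii) If $f_0\in\mathcal F_n^0$, then $LR_n\le T_{V\mathcal K-f_0}(\epsilon)$. By Lemma 1(ii) and Proposition 5, this is at most $\mathbb ET(\epsilon)+O_p(N^{4/5})$, uniformly in $f_0$. With Lemma 6(ii), this proves the claim about size.

Now suppose $\liminf am/\lambda_n>1$. Then $N=O(m)$, and eventually $am-\lambda_n\ge\delta m$ for some $\delta>0$. For fixed $t\in(0,1)$, take $u=(1-t)\hat u+tVh_0$. The quantities $\langle\hat\epsilon,h_0\rangle$, $\langle\hat u,h_0\rangle$ and $|h_0|^2-m$ are all $O_p(\sqrt m)$. Also $|\hat u|^2\le CN$ w.h.p. By (2), (3) and Lemma 6(i),
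$$T_{\mathcal F_n}(\epsilon+f)\ge T(\epsilon)+2tV(am-\lambda_n)-Ct^2m-o_p(m).$$
For small $t$, the right side exceeds $\mathbb ET(\epsilon)+\delta'm$ w.h.p., for some $\delta'>0$.

Independence of the coordinates gives $P[(f-am/n)h]=0$ for $h\in\mathcal H^0$. Apply (4) to $T^0$ with $z=\hat\epsilon^0+f-am/n$, and then use (5):
$$T^0(\epsilon+f)\le2T^0(\epsilon)+2a^2m^2/n+O_p(\sqrt{m\log n})=o_p(m).$$
Thus $LR_n\ge c_n+\delta'm/2$ w.h.p., and Lemma 6(ii) completes the proof. ∎

*Remark 2.* The neuron is easy to find by other means. The scan statistic $\max_{0\ne h\in\mathcal H}\langle Y,h\rangle/|h|$ is $O_p(\sqrt{\log n})$ when $f_0=0$, and at least $a\sqrt{m_n}-O_p(1)$ under $f_n$. It separates the two hypotheses once $m_n/\log n\to\infty$, without knowing the direction or the cutoff.

*Remark 3.* Taking $g=f_0$ and $q=0$ in the proof shows that conclusion (i) also holds for any sequence $f_0\in\mathcal F_n$ with $nPf_0^2=o(\sqrt N)$. In particular, the test has no local power at distance $n^{-1/2}$, even against smooth alternatives.

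## 4 The Rate of Detection

Measure the effect of the tested inputs by
$$\rho(f)^2=\mathbb E\big[f(\mathbf X)-\mathbb E(f(\mathbf X)\mid X^{(k+1)},\dots,X^{(d)})\big]^2,$$
and let $\rho_n=\sqrt{N/n}=n^{-(d+1)/(4d+2)}$. This is the estimation rate in Shen et al. (2022), without its logarithm.

**Theorem 9.** *Under (C4) and (C5), there are constants $0<c_*<C_*$ with the following properties.*

*(i) The test of Theorem 8(ii) has power tending to one, uniformly over $f\in\mathcal F_n$ with $\rho(f)\ge C_*\rho_n$.*

*(ii) There are single neurons $f_n\in\mathcal F_n$ with $\rho(f_n)\ge c_*\rho_n$ against which every SQLR test of level $\alpha$ has limiting power at most $\alpha$. The critical value may be any function of the design.*

*Proof.* For (ii), take $a=V$ and $m_n=\lambda_n/(2V)$ in Theorem 8(i). Then $\rho(f_n)^2=\operatorname{Var}f_n(\mathbf X)\sim V^2m_n/n\asymp\rho_n^2$.

For (i), let $f'\in\mathcal F_n^0$ and $u=(f'-f)/2\in V\mathcal K$. Then
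$$|Y-f'|^2-|Y-f|^2=\tfrac12|f-f'|^2-2\{2\langle\epsilon,u\rangle-|u|^2\}\ge\tfrac12|f-f'|^2-2T(\epsilon).$$
Put $\varphi=f-\mathbb E(f\mid X^{(k+1)},\dots,X^{(d)})$, so that $P(\varphi h)=0$ for $h\in\mathcal H^0$. By Chebyshev's inequality and (5), both $|\varphi|^2$ and $\langle f-f',\varphi\rangle$ equal $(1+o_p(1))n\rho(f)^2$. This holds uniformly in $f'$ and over the stated alternatives.

The Cauchy–Schwarz inequality now gives $\inf_{f'}|f-f'|^2\ge(1-o_p(1))n\rho(f)^2$. Hence $LR_n\ge C_*^2N/3-CN$ w.h.p. Since $c_n=O(N)$, a large $C_*$ and Lemma 6(ii) finish the proof. ∎

*Remark 4.* Other tests have a polynomially better rate on the same class. For $k=d$, this follows from the standard combination of a chi-squared test and a thresholding test (compare Lepski and Spokoiny, 1999).

Let $L=(n\log n)^{1/(d+1)}$. Let $U$ be spanned by $1$ and an $L^{-1/2}$-net of $\mathcal H$ in the empirical $L_2$ norm. As in the proof of Proposition 4, we can arrange that $\dim U\le CL^d$. Let $U'$ be the orthogonal complement of $1$ in $U$. Every $f\in V\mathcal K$, with sample mean $\bar f$, satisfies
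$$|f-\bar f|^2\le|\Pi_{U'}f|^2+V\|\Pi_{U^\perp}f\|_* .$$
Under the null, $|\Pi_{U'}Y|^2-\dim U'=O_p(L^{d/2})$. Also $\|\Pi_{U^\perp}Y\|_*=O_p(\sqrt{n\log n/L})=O_p(L^{d/2})$. Rejecting when either statistic is large is therefore consistent once $n\rho(f)^2\gg(n\log n)^{d/(2d+2)}$. The SQLR test needs $n\rho(f)^2\gtrsim n^{d/(2d+1)}$, even when the variance is known.

The theory in Shen et al. (2022) uses the width $r_n=(n/\log^2n)^{d/(2d+1)}$, which falls just short of (C5). A second example covers this width. It exploits the fact that the intercept is charged to the budget.

**Theorem 10.** *Assume (C4) and $r_n\ge N/\log n$. Fix $0<a\le V$, let $m_n=o(\min(r_n,N))$, and put*
$$f_n^*=V-f_n=(V-a)+a\sigma(s-m_n)\in\mathcal F_n .$$
*If constants $t_n$ satisfy $\limsup\mathbb P_0(S_n>t_n)<1$, then $\mathbb P_{f_n^*}(S_n>t_n)\to0$.*

At the width used in their theory, the separation rate is therefore at least of order $\rho_n/\sqrt{\log n}$.

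*Proof.* Choose a budget $v$ such that
$$\max(m_n,N/\log^2n)\ll N_v\ll\min(r_n,N).$$
The projection of $\epsilon$ onto $v\mathcal K$ uses $o_p(r_n)$ halfspaces. By (2), Proposition 4 and Lemma 6, $S_n\ge cN_v$ w.h.p. when $f_0=0$. Hence $t_n\ge cN_v/2$ eventually. It suffices to show that $LR_n=o_p(N_v)$ under $f_n^*$.

The constant $V$ belongs to $\mathcal F_n^0$. For $u\in V\mathcal K$, we can write $w=V-u=\sum_{h\in\mathcal H}\beta_hh$ with $\beta_h\ge0$ and $\sum\beta_h\le2V$. Taking suprema over such $w$,
$$LR_n\le\sup_w\{2\langle f_n-\epsilon,w\rangle-|w|^2\}\le2|f_n|^2+\sup_w\{-2\langle\epsilon,w\rangle-\tfrac12|w|^2\}.$$
Here $|f_n|^2=O_p(m_n+1)$.

W.h.p., $|\langle\epsilon,h\rangle|\le C\sqrt{\langle h,1\rangle\log n}$ for every $h\in\mathcal H$. The Cauchy–Schwarz inequality then gives
$$|\langle\epsilon,w\rangle|\le C\sqrt{\langle w,1\rangle\log n}\le Cn^{1/4}\sqrt{|w|\log n}.$$
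The last supremum is therefore $O_p((n\log^2n)^{1/3})$, which is $o_p(N_v)$ for $d\ge2$.

If $d=1$, write $w=w_1+w_2$ with $w_1,w_2$ nonnegative and monotone, so that $|w|^2\ge|w_1|^2+|w_2|^2$. The projection of $\epsilon$ onto the monotone cone has expected squared norm $\sum_{i\le n}1/i$ (Amelunxen et al., 2014). The supremum is then $O_p(\log n)$. ∎

## 5 Discussion

An $\ell_1$-constrained network spends its whole budget on fitting noise, and a marginal unit of budget spent in this way reduces the loss by about $2\lambda_n$. The true neuron reduces it by about $2am_n$. The neuron affects the statistic only when its return is the larger one. This matters for association studies, where a strong effect confined to subjects with an extreme exposure or expression level is a natural alternative.

The results have limits. They concern the global minimizers that define the statistic, or approximate minimizers whose error in mean squared loss is $o_p(\sqrt N/n)$. An optimizer stopped early may behave differently. We assume Gaussian errors and a uniform design, and Proposition 7 uses a flat face of the cube. Sieves with a fixed bound on the hidden weights are not covered. For widths between $N/\log n$ and a constant multiple of $N$, we have only Theorem 10, whose alternative has a large intercept. Finally, we have identified $\lambda_n$ and its order, but have not shown that $\lambda_n/N$ converges.

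Theorems 2 and 3 apply to any finite symmetric dictionary. To extend the threshold to another activation function, the main task would be an analogue of Proposition 7.

## References

- Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.
- Ballarin, G., Gonon, L. and Grigoryeva, L. (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.
- Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47.
- Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Trans. Inform. Theory* 45.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.
- Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* 29.
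- Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31.
- Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* 50.
- Horel, E. and Giesecke, K. (2020). Significance tests for neural networks. *J. Mach. Learn. Res.* 21.
- Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5.
- Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52.
- Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- Mao, T., Siegel, J. W. and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
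- Matoušek, J. (1999). *Geometric Discrepancy*. Springer.
- Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.
- Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2021). A goodness-of-fit test based on neural network sieve estimators. *Statist. Probab. Lett.* 174.
- Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2022). A sieve quasi-likelihood ratio test for neural networks with applications to genetic association studies. arXiv:2212.08255.
- Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.* 47.

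## Supplementary Materials

### Proof of Lemma 1

(i) The maps $\epsilon\mapsto\hat u$ and $\epsilon\mapsto\hat\epsilon$ are odd and 1-Lipschitz. Both inner products therefore have mean zero, and Gaussian concentration applies.

(ii) Let $\mathcal C$ be a compact convex set containing $0$, and let $p$ be the projection of $\epsilon$ onto it. Then $\nabla T_{\mathcal C}(\epsilon)=2p$ and $|p|^2\le T_{\mathcal C}(\epsilon)$. The Gaussian Poincaré inequality gives $\operatorname{Var}_XT_{\mathcal C}\le4\mathbb E_XT_{\mathcal C}$.

The map $f\mapsto T_{V\mathcal K-f}(\epsilon)$ is concave, being a partial maximum of a jointly concave function. Its mean is even in $f$, and hence is largest at $f=0$.

(iii) We use the degrees-of-freedom identity of Meyer and Woodroofe (2000). Let $F$ be the face of the polytope $V\mathcal K$ that contains $\hat u$ in its relative interior. Near almost every $\epsilon$, the map $\epsilon\mapsto\hat u$ is the projection onto the affine hull of $F$, so its divergence is $\dim F$. Stein's identity and (2) give
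$$\mathbb E_X\dim F=\mathbb E_X\langle\epsilon,\hat u\rangle\le\mathbb E_XT(\epsilon).$$
By Carathéodory's theorem, $\dim F+1$ vertices suffice to represent $\hat u$. ∎

### Proof of Theorem 2

Apply (4) with $y=\epsilon\pm f$ and $z=\hat\epsilon\pm q$. By (C3) and (2),
$$T(\epsilon\pm f)\le T(\epsilon)\pm2\langle\hat u,g\rangle+|g|^2+o_p(\sqrt{J_n}).$$
By (C2) and Lemma 1(i), the right side is $T(\epsilon)+o_p(\sqrt{J_n})$. Evaluating the objective at $\hat u$ gives $T(\epsilon\pm f)\ge T(\epsilon)\pm2\langle f,\hat u\rangle$. Using both signs yields $\langle f,\hat u\rangle=o_p(\sqrt{J_n})$, and the other claim follows. ∎

### Proof of Theorem 3

We use the coupling method of Chatterjee (2019). Fix $\delta>0$, and put $t=\delta/\sqrt{J_n}$ and $\epsilon'=\epsilon+t\Pi_U\epsilon$. Evaluating the objective at $\hat u$ and using (C1),
$$T(\epsilon')\ge T(\epsilon)+2t\langle\hat u,\Pi_U\epsilon\rangle\ge T(\epsilon)+\delta\sqrt{J_n}\qquad\text{w.h.p.}$$
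Given the design, the Kullback–Leibler divergence of the law of $\epsilon'$ from that of $\epsilon$ is at most
$$\tfrac12J_n\{(1+t)^2-1-2\log(1+t)\}\le J_nt^2=\delta^2 .$$
By Pinsker's inequality, their total variation distance is at most $\delta$. Uniformly in $c$, it follows that
$$\mathbb P(T(\epsilon)>c)\le\mathbb P\big(T(\epsilon')>c+\delta\sqrt{J_n}\big)+o(1)\le\mathbb P\big(T(\epsilon)>c+\delta\sqrt{J_n}\big)+\delta+o(1).$$
Thus any open interval of length $\delta\sqrt{J_n}$ determined by the design contains $T(\epsilon)$ with probability at most $\delta+o(1)$. The difference in the theorem is at most
$$\mathbb P\big(|W_n-T(\epsilon)-b_n|\ge\tfrac\delta2\sqrt{J_n}\big)+\mathbb P\big(|T(\epsilon)+b_n-c|<\tfrac\delta2\sqrt{J_n}\big)\le\delta+o(1).$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### Proof of Proposition 4

*Upper bound.* Halfspaces cut at most $Cj^d$ subsets from any $j$ points. By Haussler's packing lemma (Matoušek, 1999, Lemma 5.14), $\mathcal H$ therefore has a $\delta$-net of size at most $C\delta^{-2d}$ in the empirical $L_2$ norm, for $0<\delta\le1$. For $d=1$ this is immediate.

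If a class bounded by one has $L_2$ covering numbers at most $C\delta^{-p}$, then its convex hull has metric entropy at most $C'\delta^{-2p/(p+2)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). So $\mathcal K$ has entropy at most $C\delta^{-2d/(d+1)}$.

Let $W=\sup\{\langle\epsilon,u\rangle:u\in v\mathcal K,\ |u|^2\le N_v\}$. Dudley's bound gives
$$\mathbb E_XW\le C\int_0^{\sqrt{N_v}}\big(v\sqrt n/\delta\big)^{d/(d+1)}\,d\delta\le CN_v,$$
and $\operatorname{Var}_XW\le N_v$. By scaling, $\langle\epsilon,u\rangle\le W\max(1,|u|/\sqrt{N_v})$ on $v\mathcal K$. Hence $T(\epsilon)\le2W+W^2/N_v$, which proves the first bound in (i).

The second bound is the same argument in dimension $d-k$. If $k=d$, use $T^0(\epsilon)\le\langle\epsilon,1\rangle^2/n$ instead. By (2) and Lemma 1(ii), there is also a constant $C_1$ such that
$$|\hat u|^2+2v\Lambda\le C_1N_v\qquad\text{w.h.p.}\tag{11}$$

*A subspace of bumps.* Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For an integer $L$, let $\psi_1,\dots,\psi_J$ be the $J=L^d$ translates of $\psi(L\mathbf x)$ supported in the grid cells of $[0,1]^d$. Let $U$ be their span.

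We bound the budget needed for $u=\sum\beta_j\psi_j$ by the Radon transform argument of Mao et al. (2024). Let $\tilde u$ be the Fourier transform of $u$. Fourier inversion in polar coordinates gives $u(\mathbf x)=\int_{S^{d-1}}F_\eta(\eta^T\mathbf x)\,d\eta$, with the real-valued functions
$$F_\eta(t)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}\tilde u(r\eta)|r|^{d-1}e^{irt}\,dr .$$
Since $u(0)=0$,
$$u(\mathbf x)=\int_{S^{d-1}}\int_0^{\eta^T\mathbf x}F_\eta'(t)\,dt\,d\eta .$$
On the cube, this is a signed mixture of halfspace indicators. By the Cauchy–Schwarz inequality and Plancherel's theorem, its total mass is at most
$$\int_{S^{d-1}}\int_{|t|\le\sqrt d}|F_\eta'(t)|\,dt\,d\eta\le C\Big(\int|\xi|^{d+1}|\tilde u(\xi)|^2d\xi\Big)^{1/2}\le C\big(\|u\|_{L_2}\|\nabla^{d+1}u\|_{L_2}\big)^{1/2}\le C\sqrt L\,|\beta| .$$

Take $J\sim AN_v$ for a constant $A>0$. Since $n/J\gg\log n$, Chernoff's bound gives $|\psi_j|^2\ge cn/J$ for all $j$, w.h.p. The $\psi_j$ have disjoint supports, so on this event every $u\in U$ satisfies
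$$|\langle\hat\epsilon,u\rangle|\le C\Lambda J^{1/(2d)}\sqrt{J/n}\,|u| .$$
Now $|\Pi_U\epsilon|^2=(1+o_p(1))J$ and $v\sqrt n=N_v^{1+1/(2d)}$. Hence, with $C_2$ independent of $A$, w.h.p.
$$\big|\langle\hat u,\Pi_U\epsilon\rangle-|\Pi_U\epsilon|^2\big|=|\langle\hat\epsilon,\Pi_U\epsilon\rangle|\le C_2A^{1/(2d)}\,\frac{v\Lambda}{N_v}\,J.\tag{12}$$

First take $A=16C_1$. By (11), $|\langle\hat u,\Pi_U\epsilon\rangle|\le(\tfrac14+o_p(1))J$, so (12) forces $v\Lambda\ge cN_v$ w.h.p. Next take $A$ so small that $C_1C_2A^{1/(2d)}\le1/4$. Then (11) and (12) give $\langle\hat u,\Pi_U\epsilon\rangle\ge J/2$ w.h.p., which is (iii).

*The residual sums to zero.* Keep the second choice of $U$. Suppose that $\langle\hat\epsilon,1\rangle>0$. For every $h\in\mathcal H$,
$$\langle\hat\epsilon,-h\rangle=\langle\hat\epsilon,1-h\rangle-\langle\hat\epsilon,1\rangle<\Lambda .$$
By (2), $\hat u/v$ is a convex combination of elements of $\mathcal D$ whose inner product with $\hat\epsilon$ equals $\Lambda$. None of these lies in $-\mathcal H$, so $\hat u\ge0$. Likewise, $\langle\hat\epsilon,1\rangle<0$ implies $\hat u\le0$. In either case,
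$$\langle\hat u,\Pi_U\epsilon\rangle\le|\langle\hat u,1\rangle|\max_i|(\Pi_U\epsilon)_i| .$$
The first factor is $O_p(\sqrt n)$ by Lemma 1(i). The second is $O_p(\sqrt{J\log n/n})$, by the disjoint supports and the lower bound on $|\psi_j|$. Their product is $o_p(J)$. In view of (iii), the event $\langle\hat\epsilon,1\rangle\ne0$ has probability tending to zero. ∎

### Proof of Proposition 5

Regard $\hat u$ as a function on the cube by choosing a representation of it through halfspaces. Put $\Psi(\mathbf x,e)=2e\hat u(\mathbf x)-\hat u(\mathbf x)^2$. Replacing $(\mathbf X_i,\epsilon_i)$ by an independent copy $(\mathbf X_i',\epsilon_i')$ lowers $T(\epsilon)$ by at most $\Psi(\mathbf X_i,\epsilon_i)-\Psi(\mathbf X_i',\epsilon_i')$. Since $|\Psi(\mathbf x,e)|\le(2|e|+V)|\hat u(\mathbf x)|$, the Efron–Stein inequality gives
$$\operatorname{Var}T(\epsilon)\le C\,\mathbb E\big[(1+\max_i\epsilon_i^2)|\hat u|^2\big]+C\,\mathbb E[nP\hat u^2].$$

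The first term is $O(N\log n)$, because $\mathbb E|\hat u|^4\le\mathbb ET(\epsilon)^2=O(N^2)$. For the second, $\hat u^2$ is a combination of indicators of intersections of two halfspaces, with total weight at most $V^2$. By (5),
$$\mathbb E[nP\hat u^2]\le\mathbb E|\hat u|^2+C\sqrt{n\log n}.$$
Hence $\operatorname{Var}T(\epsilon)=O(\sqrt{n\log n})=O(N^{8/5})$. The bound is uniform over budgets in $[V,2V]$.

Let $t=N^{-1/10}$. Using (3) with $u=(1+t)\hat u$, and (4) with budget $(1+t)V$ and $z=\hat\epsilon$, we find
$$2tV\Lambda-t^2|\hat u|^2\le T_{(1+t)V\mathcal K}(\epsilon)-T_{V\mathcal K}(\epsilon)\le2tV\Lambda .$$
The middle expression is within $O_p(N^{4/5})$ of its mean. So $\Lambda$ is within $O_p(N^{9/10})$ of a deterministic number, and hence of its median. Finally, Proposition 4(ii) and (11) give $\lambda_n\asymp N$. ∎
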